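# Two-Stage Beamforming in Massive MIMO: Bounded Regret for Few-Crossing and Sparse Angular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**—The first stage of two-stage beamforming (TSB) can be learned as a combinatorial multi-armed bandit (CMAB) over discrete Fourier transform (DFT) beams, with $O(\ln T)$ regret in received energy over $T$ slots. We give conditions under which the regret is bounded independently of $T$. We consider a finite uniform linear array with normalized Rayleigh channels that are independent across slots. Our scheme dithers $\tau$ reused pilots, sends them only through the selected beams, and has each user report all $\tau$ outputs. Its input is a family of power angular spectra (PAS) containing the true one, and this family may be unrestricted. The regret is always $O(\ln T)$. It is bounded if each user's PAS either has a bounded density that crosses every member of the family at most $2\tau-2$ times, or consists of at most $\tau-1$ paths off the DFT grid. The second case needs no prior knowledge of the PAS. The crossing threshold is exact: with at least $\tau+2$ antennas, there is a family with at most $2\tau$ crossings on which every policy has regret $\Omega(\ln T)$.

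**Index Terms**—Massive MIMO, combinatorial multi-armed bandit, bounded regret, moment problem.

## I. INTRODUCTION

TSB shortens downlink training in frequency division duplex massive MIMO by restricting transmission to beams chosen from the channel covariance matrix (CCM) [2]. Song et al. [1] avoided a separate CCM estimation phase by choosing DFT beams with an upper confidence bound (UCB) policy. Their main theorem bounds the expected regret by $O(\ln T)$. Its proof uses the infinite-array approximation that beams outside a user's angle range carry no power, and it starts after the ranges have stopped changing.

General CMAB theory gives better coefficients for $\ln T$ [3]–[5], also for sub-exponential rewards [6]. The optimal coefficient is attainable in polynomial time for several structures with Gaussian rewards [7]. These results treat the mean rewards of the arms as unrelated, and logarithmic growth is then unavoidable in general [4], [8]. Lattimore and Munos [9] obtained bounded regret for structured bandits under an identifiability assumption, and we use their principle of optimism over a model class. The closest work on beams is that of Qin et al. [10], who select one beam under a multipath model with parameters on a finite grid. They prove $O(T^{2/3})$ regret for one algorithm. For a greedy algorithm they bound the number of suboptimal plays under an identifiability assumption that they check numerically.

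In this paper, we prove the required identifiability for a finite array, whichever beams are selected. The leakage neglected in [1] carries information: the covariance of any $r+1$ DFT beams gives $2r+1$ real trigonometric moments of a weighted PAS. This leads to three results.

1. Logarithmic regret holds for every PAS, with leakage, pilot contamination and changing angle ranges all included.
2. Under either condition in the abstract, $\ln T$ is replaced by a constant. The same algorithm achieves both bounds and needs no spare pilot.
3. The permitted number of crossings cannot be increased.

Several tools are borrowed. Factoring out the common nulls of DFT beams is the device of beamspace root-MUSIC [11], and a covariance recovery from DFT codebooks covering all beams appears in [12]. Sign polynomials and one-sided approximation are classical in moment problems [13]. Random pilot phases were used against contamination in [14].

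*Notations:* Bold letters denote vectors and matrices, a bar denotes conjugation, and $\mathcal M=\{1,\dots,M\}$. For an algebraic or trigonometric polynomial $Q$, $\|Q\|$ is the sum of the moduli of its coefficients. This norm is submultiplicative. A measure and its density share one symbol.

## II. PRELIMINARY

A base station (BS) with $M\ge2$ antennas at half-wavelength spacing serves $K$ single-antenna users. We regard $\omega=\pi\sin\theta$ as a point of the circle and write $z=e^{j\omega}$. The steering vector is $\mathbf a(\omega)=M^{-1/2}[1,z,\dots,z^{M-1}]^T$. The PAS of user $k$ is a probability measure $\rho_k$ on the circle, and

$$\mathbf h_k(t)\sim\mathcal{CN}\Big(\mathbf 0,\int \mathbf a\mathbf a^H\,d\rho_k\Big)$$

independently across slots. As in [1], each CCM has unit trace.

The DFT beams are $\mathbf d_i=\mathbf a(\omega_i)$, with $\omega_i=-\pi+2\pi(i-1)/M$ and $z_i=e^{j\omega_i}$. Their patterns

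$$b_i(\omega)=\mathbf d_i^H\mathbf a(\omega)=\frac1M\sum_{n=0}^{M-1}(z/z_i)^n$$

are the Lagrange interpolation polynomials for the nodes $z_1,\dots,z_M$. They satisfy

$$\sum_i|b_i|^2=1,\qquad |b_i|=\frac{|z^M-z_1^M|}{M|z-z_i|}.\tag{1}$$

Define $G_{il}(\rho)=\int b_i\bar b_l\,d\rho$. The matrix $\mathbf G(\rho_k)$ is the covariance of the beam gains $g_{k,i}=\mathbf d_i^H\mathbf h_k$, and its trace is one.

Before slot $t$, each user is assigned an interval $\Phi_k(t)\subseteq\mathcal M$ of beam indices, its angle range. The ranges may depend on the past in any way. Given $1\le\tau\le M$, a super arm $S\subseteq\mathcal M$ is *feasible* if $|S\cap\Phi_k(t)|\le\tau$ for all $k$. Its reward is the mean received energy

$$\mu(S)=\sum_{i\in S}\mu_i\in[0,K],\qquad \mu_i=\sum_kG_{ii}(\rho_k).$$

This is the objective of [1]. Let $\Delta_t$ be the largest feasible reward in slot $t$ minus the reward of the selected super arm $S_t$. The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_t$.

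We use three constants, each valid in all slots.

- $\Delta\in(0,1]$ is such that every feasible super arm is either optimal or worse by at least $\Delta$. It exists because there are finitely many super arms. Ties are allowed.
- $m\le M$ is an upper bound on the size of a feasible super arm.
- $s$ is a lower bound on the size of an inclusion-maximal feasible super arm. One may always take $s=\tau$.

## III. THE PROPOSED BOUNDED-REGRET TSB SCHEME

### A. Problem Formulation

The selected beams receive $\tau$ orthogonal pilots cyclically, in increasing order of index. Let $c(i)$ be the pilot of beam $i$. By feasibility, the selected beams in any one range have distinct pilots. At finite $M$, however, the other beams sharing a pilot contaminate the observation.

We therefore fix $\beta\in(0,1/2]$ and multiply the pilot of beam $i$ by

$$x_i=\phi_i\sqrt{1+\beta\xi_i}.$$

Here $\phi_i$ is uniform on $\{\pm1,\pm j\}$ and $\xi_i$ is uniform on $\{\pm1\}$, all drawn independently in each slot. After matched filtering and conjugation, user $k$ reports

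$$y_{k,c}=\sum_{i\in S_t:\,c(i)=c}x_ig_{k,i}+n_{k,c},\qquad c=1,\dots,\tau,\tag{2}$$

where the noise terms are independent $\mathcal{CN}(0,\sigma^2)$. The second-stage precoder uses $y_{k,c(i)}/x_i$ as its estimate of $g_{k,i}$.

The training length and mean pilot energy are those of [1]. There are two costs. Every user reports $\tau$ numbers, which is the maximum in [1], and the mean estimation noise power grows by the factor $1/(1-\beta^2)$.

For distinct $i,l\in S_t$, the BS forms

$$Z_{k,ii}=\frac{\xi_i}{\beta}|y_{k,c(i)}|^2,\qquad Z_{k,il}=\frac{y_{k,c(i)}\,\bar y_{k,c(l)}}{x_i\bar x_l}.\tag{3}$$

**Lemma 1:** Let $V=9(1+\sigma^2)^2/\beta^2$. Conditionally on the past and on $S_t$, all $i,l\in S_t$ satisfy $\mathbb EZ_{k,il}=G_{il}(\rho_k)$ and $\mathbb E|Z_{k,il}|^2\le V$.

*Proof:* Drop the index $k$. Given the dither, the outputs are circular Gaussian with

$$\mathbb E[y_c\bar y_{c'}\mid \mathbf x]=\sum_{c(u)=c,\;c(v)=c'}x_u\bar x_vG_{uv}+\sigma^2\mathbf 1\{c=c'\}.$$

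For $i\ne l$, the phase average of $x_u\bar x_v/(x_i\bar x_l)$ is one if $(u,v)=(i,l)$ and zero otherwise. The phase average of $1/(x_i\bar x_l)$ is zero. This gives the mean of $Z_{il}$.

The phase average of $\mathbb E[|y_c|^2\mid\mathbf x]$ is $\sum_{c(u)=c}(1+\beta\xi_u)G_{uu}+\sigma^2$. Taking $c=c(i)$, multiplying by $\xi_i/\beta$ and averaging gives $G_{ii}$.

Now write $\mathbb E[|y_c|^2\mid\mathbf x]=X+\sigma^2$. With sums over the beams on pilot $c$, the phase average of $X^2$ is

$$\Big(\sum_u|x_u|^2G_{uu}\Big)^2+\sum_{u\ne v}|x_ux_v|^2|G_{uv}|^2\le2(1+\beta)^2\le\frac92,$$

because $|G_{uv}|^2\le G_{uu}G_{vv}$ and the trace is one. Hence $\mathbb E|y_c|^4=2\,\mathbb E(X+\sigma^2)^2\le9(1+\sigma^2)^2$. The second-moment bound follows from the Cauchy–Schwarz inequality and $|x_ix_l|\ge1-\beta\ge\beta$. ∎

### B. Identifying the Power of Unselected Beams

For $J\subseteq\mathcal M$, put

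$$N_J(z)=\prod_{l\notin J}(z-z_l),\qquad W_J=|N_J|^2.$$

We call two spectra $\rho,\rho'$ *$\eta$-close on $J$* if $|G_{il}(\rho)-G_{il}(\rho')|\le\eta$ for all $i,l\in J$.

**Lemma 2:** Let $|J|=r+1$, and let $\rho,\rho'$ be $\eta$-close on $J$. Every trigonometric polynomial $Q$ of degree at most $r$ satisfies

$$\Big|\int QW_J\,d(\rho-\rho')\Big|\le\|Q\|\,M^{2r+2}\eta.$$

*Proof:* For $0\le n\le r$, the polynomial $z^nN_J$ has degree at most $M-1$ and vanishes at the nodes outside $J$. Thus

$$z^nN_J=\sum_{i\in J}z_i^nN_J(z_i)\,b_i.$$

We have $\prod_{l\ne i}|z_i-z_l|=M$, and distinct nodes are at distance at least $4/M$. The moduli of the coefficients in this expansion therefore sum to at most $(r+1)M(M/4)^r\le M^{r+1}$. Every monomial of $Q$ has the form $z^{n-n'}$ with $0\le n,n'\le r$, and $z^{n-n'}W_J=(z^nN_J)\overline{(z^{n'}N_J)}$. Expanding both factors and integrating proves the bound. ∎

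Two densities *cross at most $2r$ times* if the circle can be cut into $2r$ consecutive arcs, possibly empty, on which their difference is alternately nonnegative and nonpositive almost everywhere.

Let $\mathcal G$ be a family of spectra and let $\rho\in\mathcal G$. For $r\ge1$, $\Gamma\ge1$ and $0<\nu\le1$, consider two conditions.

- **(C) Few crossings.** The density of $\rho$ is at most $\Gamma$, and every member of $\mathcal G$ has a density that crosses it at most $2r$ times.
- **(S) Sparse paths.** The measure $\rho$ consists of at most $r$ atoms $\alpha_n$, with $|e^{j\alpha_n}-z_l|\ge\nu$ for all $n$ and $l$. The family $\mathcal G$ is arbitrary.

**Lemma 3:** Assume (C) or (S). Let $|J|=r+1$, $0<\varepsilon\le1$ and

$$\eta=\Big(\frac{\varepsilon\nu}{51M^2\Gamma}\Big)^{2r+3}.$$

If $\rho'\in\mathcal G$ is $\eta$-close to $\rho$ on $J$, then $G_{ii}(\rho')\le G_{ii}(\rho)+\varepsilon$ for **every** $i\in\mathcal M$.

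*Proof under (C):* Let $\alpha_1,\dots,\alpha_{2r}$ be the cut points, and set

$$Q(\omega)=\prod_{n=1}^{2r}2\sin\frac{\omega-\alpha_n}{2}.$$

This trigonometric polynomial has degree $r$ and $\|Q\|\le4^r$. The product $(\rho-\rho')Q$ has constant sign, so Lemma 2 gives

$$\int|\rho-\rho'|\,|Q|\,W_J\,d\omega\le4^rM^{2r+2}\eta.\tag{4}$$

Put $\delta=\varepsilon/(2\pi(2r+1)\Gamma)$. Let $B$ be the set on which $|z^M-z_1^M|<\delta$ or $|z-e^{j\alpha_n}|<\delta$ for some $n$. Each of these $2r+1$ conditions defines a set of length $4\arcsin(\delta/2)\le\pi\delta$. Since $(\rho-\rho')_+\le\Gamma$,

$$\int_B(\rho-\rho')_+\,d\omega\le\varepsilon/2.$$

Outside $B$ we have $|Q|\ge\delta^{2r}$ and $W_J\ge|z^M-z_1^M|^2/4^{r+1}\ge\delta^2/4^{r+1}$. By (4) and $2r+1\le2M$,

$$\int_{B^c}|\rho-\rho'|\,d\omega\le\Big(\frac{4M}{\delta}\Big)^{2r+2}\eta\le\Big(\frac{51M^2\Gamma}{\varepsilon}\Big)^{2r+2}\eta\le\frac\varepsilon2.$$

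Both densities have unit mass, so $\int(\rho'-\rho)_+=\int(\rho-\rho')_+\le\varepsilon$. The claim follows from $0\le|b_i|^2\le1$.

*Proof under (S):* Repeat atoms if necessary so that $r$ are listed, and put

$$A(z)=\prod_{n=1}^r(z-e^{j\alpha_n}),\qquad P(z)=\prod_{i\in J}(z-z_i).$$

Fix $l\notin J$. We construct a minorant of $|b_l|^2$ that is exact at the atoms and to which Lemma 2 applies.

Let $\Lambda(z)=c_0+c_1(z-z_l)$ be the first-order Taylor polynomial of $P/A$ at $z_l$. Then $P-A\Lambda=(z-z_l)^2q$ for a polynomial $q$ of degree at most $r-1$. On the circle, $(z-z_l)^2=-zz_l|z-z_l|^2$. Hence

$$Q:=\frac{|P|^2-|A\Lambda|^2}{M^2|z-z_l|^2}=-\frac{2\,\mathrm{Re}(zz_lq\bar P)+|z-z_l|^2|q|^2}{M^2}\tag{5}$$

is a trigonometric polynomial of degree at most $r$. Using (1) and $N_JP=z^M-z_1^M$, we obtain

$$QW_J=|b_l|^2-\frac{W_J|A\Lambda|^2}{M^2|z-z_l|^2}\le|b_l|^2,\tag{6}$$

with equality at every atom. The inequality extends to $z_l$ by continuity.

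We next bound $\|Q\|$. Every point of the circle is within $\pi/M$ of a node, so $\nu\le\pi/M$. Distinct nodes are therefore at distance at least $\nu$. Logarithmic differentiation gives

$$|c_0|\le2^{r+1}\nu^{-r},\qquad |c_1|\le(2r+1)|c_0|/\nu.$$

Since $\|A\|\le2^r$ and $\|P\|\le2^{r+1}$, it follows that $\|P-A\Lambda\|\le8(r+1)4^r\nu^{-r-1}$. Exact division by $z-z_l$ multiplies the norm by at most the degree. As $r(r+1)^2\le5^r$,

$$\|q\|\le8r(r+1)^24^r\nu^{-r-1}\le F:=(20/\nu)^{r+1}.$$

Then (5) gives $\|Q\|\le6F^2/M^2$. By (6) and Lemma 2,

$$G_{ll}(\rho)-G_{ll}(\rho')\le\int QW_J\,d(\rho-\rho')\le6F^2M^{2r}\eta.$$

The same bound holds for $l\in J$ by $\eta$-closeness. Finally, both traces are one, so

$$G_{ii}(\rho')-G_{ii}(\rho)=\sum_{l\ne i}\big(G_{ll}(\rho)-G_{ll}(\rho')\big)\le3\Big(\frac{20M}{\nu}\Big)^{2r+2}\eta\le\varepsilon.\qquad∎$$

### C. The CMAB-Based Pre-Beamformer Design

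The BS is given a family $\mathcal G_k$ for each user. If nothing is known, $\mathcal G_k$ is the set of all probability measures.

Let $n_{il}(t)$ count the slots before $t$ in which both $i$ and $l$ were selected, and let $L_t=\ln(2KM^2t^3)$. For $i\le l$ with $n=n_{il}(t)\ge1$, we use a truncated mean in the manner of [15]:

$$\hat G_{k,il}(t)=\frac1{n\lambda}\sum\psi(\lambda Z_{k,il}),\qquad\lambda=\sqrt{\frac{L_t}{nV}}.\tag{7}$$

The sum runs over those $n$ slots, and $\psi$ clips the real and imaginary parts separately to $[-1,1]$.

The confidence set $\mathcal C_k(t)$ consists of all $\rho\in\mathcal G_k$ such that

$$|G_{il}(\rho)-\hat G_{k,il}(t)|<3\sqrt{VL_t/n_{il}(t)}\tag{8}$$

for every $i\le l$ with $n_{il}(t)\ge1$. The UCB value of beam $i$ is

$$u_i(t)=\sum_k\sup_{\rho\in\mathcal C_k(t)}G_{ii}(\rho),\tag{9}$$

where an empty supremum is taken to be one.

> **Algorithm 1: Pre-Beamformer Design over a PAS Family**
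>
> **Data:** $\mathcal G_1,\dots,\mathcal G_K$, $\sigma^2$, $\beta$.
>
> For $t=1,2,\dots$:
> 1. Compute $u_i(t)$ from (7)–(9).
> 2. Find a feasible super arm maximizing $\sum_{i\in S}u_i(t)$, and extend it to an inclusion-maximal feasible $S_t$.
> 3. Send the dithered pilots through $S_t$, collect (2), and store (3).

Since $u_i\ge0$, the extension in step 2 remains a maximizer. The constraint matrix has consecutive ones in each row and is thus totally unimodular, so step 2 is a linear program.

For the unrestricted family, each supremum in (9) is a semidefinite program over unit-trace Toeplitz matrices. For a parametric family, it is a search over the parameters. We assume exact evaluation and make no running-time claim for general families.

**Theorem 1:** Suppose that $\rho_k\in\mathcal G_k$ for all $k$. For every $T\ge1$, Algorithm 1 satisfies

$$R(T)\le\frac{288K^2VmM}{\Delta}\ln\!\big(2KM^2\min\{T,T_0\}^3\big)+K(M+2)\tag{10}$$

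in each of the following cases.

(a) The spectra and families are arbitrary, and $T_0=\infty$.

(b) Each pair $(\rho_k,\mathcal G_k)$ satisfies (C) or (S), with common parameters $\Gamma$, $\nu$ and $r\le s-1$, and

$$T_0=\Big(\frac{18KMV}{\eta}\Big)^4,\qquad\eta=\Big(\frac{\Delta\nu}{102KM^3\Gamma}\Big)^{2r+3}.$$

In case (b), with an absolute implied constant,

$$\sup_TR(T)=O\Big(\frac{rK^2VmM}{\Delta}\ln\frac{KMV\Gamma}{\Delta\nu}\Big).\tag{11}$$

The algorithm is not given $T$, $\Delta$, $r$, $\Gamma$ or $\nu$. Part (a) includes the leakage-free model of [1], in which each $\rho_k$ is supported on the DFT directions in its range.

*Proof:* Let $\mathcal E_t$ be the event that $\rho_k\in\mathcal C_k(t)$ for all $k$.

*Step 1: Confidence.* Fix $t$, a user, a pair $i\le l$ and a count $1\le n<t$, and take $\lambda$ from (7). Let $Y$ be the real or imaginary part of $Z_{k,il}$, or the negative of that part. Let $g$ be the corresponding part of $G_{il}(\rho_k)$.

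For real $x$ we have $e^{\psi(x)}\le1+x+x^2$. By Lemma 1, the conditional mean of $e^{\psi(\lambda Y)}$ is thus at most $e^{\lambda g+\lambda^2V}$. The product of $e^{\psi(\lambda Y)-\lambda g-\lambda^2V}$ over the first $n$ slots in which the pair is selected is therefore a nonnegative supermartingale starting at one.

By Markov's inequality, the probability that $n_{il}(t)=n$ and the estimate exceeds $g$ by at least

$$\lambda V+\frac{L_t}{n\lambda}=2\sqrt{VL_t/n}$$

is at most $e^{-L_t}$. There are $KM^2$ real parameters, two signs and fewer than $t$ counts. Since $2\sqrt2<3$, a union bound gives $\mathbb P(\mathcal E_t^c)\le t^{-2}$. Slots in which $\mathcal E_t$ fails contribute less than $2K$ to the regret.

On $\mathcal E_t$ we have $u_i(t)\ge\mu_i$ for all $i$. The choice of $S_t$ then gives

$$\Delta_t\le\sum_{i\in S_t}\big(u_i(t)-\mu_i\big).\tag{12}$$

Also, every $\rho'\in\mathcal C_k(t)$ satisfies

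$$|G_{il}(\rho')-G_{il}(\rho_k)|\le6\sqrt{VL_t/n_{il}(t)}\tag{13}$$

whenever $n_{il}(t)\ge1$.

*Step 2: In case (b), $\Delta_t=0$ on $\mathcal E_t$ for $t\ge T_0$.* Call a pair $i\le l$ rare if $n_{il}(t)<(t-1)/M^2$. There are at most $M^2$ pairs, so fewer than $t-1$ earlier slots contain a rare pair. Some earlier super arm therefore contains none. It has at least $s\ge r+1$ beams, and we let $J$ consist of $r+1$ of them.

Since $t\ge T_0\ge2KM^2$, we have $L_t\le4\ln t\le4\sqrt t$. For pairs in $J$, the right side of (13) is at most

$$9M\sqrt{VL_t/t}\le18M\sqrt V\,t^{-1/4}\le\eta.$$

Apply Lemma 3 with $\varepsilon=\Delta/(2KM)$ to every member of each $\mathcal C_k(t)$. It gives $u_i(t)-\mu_i\le K\varepsilon$ for all beams, including those never selected. By (12), $\Delta_t\le\Delta/2$, and hence $\Delta_t=0$.

*Step 3: The slots $t\le T'=\min\{T,T_0\}$.* We use the counting argument of [16]. At most $M$ slots contain a beam not selected before, and together they cost at most $KM$. Consider any other slot in which $\mathcal E_t$ holds and $\Delta_t>0$.

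Put $w=6K\sqrt{VL_{T'}}$. By (12) and (13),

$$\Delta_t\le\sum_{i\in S_t}\frac{w}{\sqrt{n_{ii}(t)}}.$$

Beams with $n_{ii}(t)\ge\bar n:=(2mw/\Delta)^2$ contribute at most $\Delta/2\le\Delta_t/2$ to this sum. Therefore

$$\Delta_t\le2w\sum_{i\in S_t}\frac{\mathbf 1\{n_{ii}(t)<\bar n\}}{\sqrt{n_{ii}(t)}}.$$

The count of a beam increases whenever it is selected, and $\sum_{1\le n<\bar n}n^{-1/2}\le2\sqrt{\bar n}$. These slots thus cost at most

$$4Mw\sqrt{\bar n}=\frac{288K^2VmM}{\Delta}L_{T'}.$$

Adding the contributions proves (10). Bound (11) follows from $L_{T_0}\le4\ln T_0=16\ln(18KMV/\eta)$. ∎

### D. Sharpness of the Crossing Threshold

With $s=\tau$, Theorem 1 permits $2\tau-2$ crossings. The number of crossings on a circle is even, and bounded regret already fails at the next value.

**Theorem 2:** Let $\tau\ge1$, $M\ge\tau+2$, $K=1$ and $\Phi_1(t)=\mathcal M$. There are two bounded densities $\rho,\rho'$ crossing at most $2\tau$ times, and a constant $c>0$, such that every policy satisfies

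$$\max\{R_\rho(T),R_{\rho'}(T)\}\ge c\ln T$$

for all large $T$. This holds even if the policy knows the pair and observes the gains of its selected beams without noise.

*Proof:* Fix a set $S^*$ of $\tau$ beams and distinct indices $l,l'\notin S^*$. Let $\mathcal V$ be the space of functions $QW_{S^*}$, where $Q$ is a real trigonometric polynomial of degree at most $\tau-1$. It has dimension $2\tau-1$. It contains the real and imaginary parts of $b_i\bar b_{i'}$ for $i,i'\in S^*$, because $N_{S^*}$ divides both $b_i$ and $b_{i'}$.

Every function in $\mathcal V$ vanishes at $\omega_l$ and $\omega_{l'}$. Evaluating first at $\omega_{l'}$ and then at $\omega_l$ shows that a basis of $\mathcal V$, the constant $1$ and $|b_l|^2$ are linearly independent. Hence there are $2\tau+1$ points at which the evaluation matrix of these functions is invertible. By continuity, it stays invertible when evaluations are replaced by averages over short disjoint arcs.

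There is consequently a real function $f$, constant on each of these arcs and zero elsewhere, with

$$\int fv\,d\omega=0\quad(v\in\mathcal V),\qquad\int f\,d\omega=0,\qquad\int f|b_l|^2\,d\omega=1.$$

A cyclic sequence of $2\tau+1$ signs has at most $2\tau$ changes, so $f$ changes sign at most $2\tau$ times.

Put $\zeta=1/(8\pi\|f\|_\infty)$ and $\chi=\min\{1,\zeta\}/2$, and define

$$\rho=\frac{1-\chi}{2\pi}+\frac{\chi M}{2\pi\tau}\sum_{i\in S^*}|b_i|^2,\qquad\rho'=\rho+\zeta f.$$

Both are bounded probability densities that are at least $1/(8\pi)$, and they cross at most $2\tau$ times. By Parseval's identity,

$$\frac1{2\pi}\int|b_i|^2\,d\omega=\frac1M,\qquad\frac1{2\pi}\int|b_i|^4\,d\omega=\frac{2M^2+1}{3M^3}>\frac1{2M}.$$

Together with (1), this shows that

$$\kappa_i:=\frac1{2\pi}\int|b_i|^2\sum_{i'\in S^*}|b_{i'}|^2\,d\omega$$

lies in $(\frac1{2M},\frac1M]$ for $i\in S^*$ and in $[0,\frac1{2M})$ otherwise. Now $G_{ii}(\rho)=(1-\chi)/M+\chi M\kappa_i/\tau$. Thus $S^*$ is the unique optimum under $\rho$, and any two beam powers differ by at most $\chi$.

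Under $\rho'$, the covariance on $S^*$ is unchanged, while the power of beam $l$ increases by $\zeta>\chi$. So $S^*$ is suboptimal under $\rho'$.

We finish with the standard two-point argument, as in [9]. Both covariance matrices are positive definite. The Kullback–Leibler divergence $D_0$ between the two laws of the full gain vector is therefore finite, and it is positive because the laws differ. A slot with $S_t=S^*$ contributes zero divergence, and any other slot contributes at most $D_0$.

Let $n$ count the slots up to $T$ with $S_t\ne S^*$, and let $\Delta_0>0$ be a lower bound on the nonzero gaps in both instances. Then $R_\rho(T)\ge\Delta_0\mathbb E_\rho n$. The Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [17, Thm. 14.2], applied to $E=\{n\ge T/2\}$, gives

$$R_\rho(T)+R_{\rho'}(T)\ge\frac{\Delta_0T}{4}\exp\Big(-\frac{D_0R_\rho(T)}{\Delta_0}\Big).$$

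The claim follows for any $c<\Delta_0/D_0$. ∎

## IV. RESULTS FOR STANDARD CHANNEL MODELS

In this section, we verify the conditions of Theorem 1(b) analytically. A density $\gamma(\theta)$ corresponds to $\rho(\omega)=\gamma(\theta)/(\pi\cos\theta)$, so crossings can be counted in $\theta$. The density $\rho$ is bounded if $\gamma$ is bounded and supported away from $\theta=\pm\pi/2$. We assume this of the true PAS in the first four rows below.

| True PAS | Family given to the BS | Regret is bounded for |
|---|---|---|
| Uniform on an interval (one-ring model [2]) | All such spectra | $\tau\ge2$ |
| Uniform on an interval | All unimodal densities | $\tau\ge3$ |
| Uniform, Gaussian or Laplacian on an interval | Union of the three families | $\tau\ge6$ |
| Mixture of at most $n_c$ uniform clusters | All such mixtures | $\tau\ge2n_c+1$ |
| At most $r$ paths off the DFT grid | All probability measures | $\tau\ge r+1$ |

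The last row is condition (S). For the other rows, it suffices to find a union $U$ of at most $r$ intervals such that the difference of the two densities has one sign on $U$ and the opposite sign elsewhere, zeros being allowed. Let $I$ and $I'$ be the supports of the true density $\gamma$ and of a family member $\gamma'$.

1. For two uniform densities, take $U$ to be the support of the taller one. Then $r=1$.
2. If $\gamma$ is uniform with height $h$ and $\gamma'$ is unimodal, then $\{\gamma'>h\}$ is an interval. Taking $U=I\setminus\{\gamma'>h\}$ gives $r=2$.
3. On $I\cap I'$, the continuous function $\ln\gamma-\ln\gamma'$ has at most three linear pieces or at most two quadratic pieces. It is nonnegative on at most three intervals: if both quadratic pieces contribute two, the inner ones meet at the junction. Adding $I\setminus I'$ gives $r=5$.
4. The difference of two mixtures has at most $4n_c$ breakpoints, which gives $r=2n_c$.

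The experiments of [1] use a training length of $30$ with a pilot-length factor of $1.5$, so $\tau=20$. At that length, Theorem 1(b) covers up to nine uniform clusters per user when that family is known, or nineteen off-grid paths with no prior knowledge.

## V. CONCLUSION

We have shown that the $O(\ln T)$ regret of bandit-based TSB can be replaced by a constant when the spectra satisfy the crossing condition or consist of few off-grid paths. The crossing threshold is exact, and the logarithmic bound holds for arbitrary spectra at finite array size.

The guarantees concern received energy rather than spectral efficiency, and they require the chosen families to contain the true spectra. We have not optimized the polynomial factor in (11) or run simulations. The value of $T_0$ is far larger than a practical block length, although it enters the regret bound only through its logarithm.
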